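\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Sketch}{\operatorname{Sketch}}
\newcommand{\Round}{\operatorname{Round}}
\newcommand{\Coef}{\operatorname{Coef}}

\title{When Is Decentralized Bilevel Optimization Cheaper\\ Than Sending the Lower-Level Variable Once?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized bilevel algorithms exchange the lower-level variable and a Hessian-inverse-vector product. Both have dimension $d_y$, while the answer has dimension $d_x$, which is often far smaller. We determine when a cost of order $d_y$ can be avoided, counting the bits sent by arbitrary randomized protocols. First, estimating a hypergradient under heterogeneous Hessians to a fixed accuracy costs $\Theta(d_x^{1/(m+1)}d_y^{m/(m+1)})$ bits, where $m$ is the least degree of a polynomial that approximates $1/t$ to that accuracy on the spectral interval of the Hessian. The exponent thus climbs through $0,\frac12,\frac23,\frac34,\dots$, jumping at explicit thresholds. Second, we prove a dichotomy for the whole nonconvex--strongly-convex problem. When $d_x=o(d_y)$, a stationary point of any fixed accuracy can be found with $o(d_y)$ bits in total if and only if the smoothness class of the losses is quasi-analytic in the sense of Denjoy and Carleman. For analytic losses with bounded lower-level solutions, the optimal exponent of $d_y$ at accuracy $\epsilon$ is $1-\Theta(1/\log(1/\epsilon))$.
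\end{abstract}

\section{Introduction}
Bilevel optimization is the standard model for hyperparameter tuning, data reweighting and meta-learning. When the data are spread over $K$ workers that talk only to their neighbors, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y),
\end{equation}
where $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$. Worker $k$ holds $f^{(k)}=\E f^{(k)}(\cdot\,;\xi)$ and $g^{(k)}=\E g^{(k)}(\cdot\,;\zeta)$. The goal is a point $\hat x$ with $\E\|\nabla F(\hat x)\|^2\le\epsilon$. The hypergradient is
\begin{equation}
\nabla F(x)=\nabla_1f-\nabla^2_{12}g\;z^*(x),\qquad z^*(x)=[\nabla^2_{22}g]^{-1}\nabla_2f,
\end{equation}
with all derivatives taken at $(x,y^*(x))$.

Early methods for heterogeneous workers exchange matrices \cite{dsbo,gossip}, and later ones exchange only vectors \cite{madsbo,sparkle}. Zhang, Thai, Wu and Gao \cite{source} track $x$, $y$ and $z$ in a single loop. They send $O\big((d_x+d_y)/(K(1-\lambda)^4\epsilon^{3/2})\big)$ numbers per link, where $1-\lambda$ is the spectral gap, and they ask how the extra communication for $z$ affects the complexity. Their answer concerns their two algorithms. Asked about all algorithms, the question splits in two.

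\textbf{The Hessian-inverse-vector product is large, but the hypergradient is small.} When a few hyperparameters of a large model are tuned, $d_y$ exceeds $d_x$ by many orders of magnitude, and $z^*$ matters only through $d_x$ linear measurements. This leads to the first question: \textit{how many bits does a hypergradient cost when the Hessians differ between workers?}

\textbf{The lower-level solution is large, but it is not part of the answer.} Learning the minimizer of a distributed strongly convex function takes $\Omega(d_y)$ bits \cite{tl}. A bilevel protocol, however, need not learn $y^*$. This leads to the second question: \textit{can problem \eqref{eq:problem} be solved with less communication, in total, than it takes to send one lower-level vector?}

To state the answers, assume $d_x\le d_y$ and put
\begin{equation}
D_m=d_x^{1/(m+1)}\,d_y^{m/(m+1)},\qquad m=0,1,2,\dots
\end{equation}
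This sequence increases from $d_x$ toward $d_y$.

\begin{table}[t]
\centering\small
\caption{Total communication as a function of the dimensions, with the accuracy and all other constants fixed. The first three rows count real numbers and the others count bits. In rows 4 and 5, $m$ is the degree in Corollary~\ref{cor:lq}.}\label{tab}
\begin{tabular}{llcc}
\toprule
Result & Problem & Upper bound & Lower bound\\
\midrule
DSBO \cite{dsbo} & smooth & $d_xd_y$ & --\\
Gossip-DSBO \cite{gossip} & smooth & $d_y^2$ & --\\
MA-DSBO \cite{madsbo}, DSVRBGD \cite{source} & smooth & $d_y$ & --\\
\midrule
Theorem~\ref{thm:hg} & one hypergradient & $D_m$ & $D_m$\\
Corollary~\ref{cor:lq} & linear-quadratic in $y$ & $D_m$ & $D_m$\\
Theorem~\ref{thm:dich}(iii) & analytic, bounded solutions & $D_{O(\log(1/\epsilon))}$ & $D_{\Omega(\log(1/\epsilon))}$\\
Theorem~\ref{thm:dich}(i) & quasi-analytic & $D_{m(\epsilon)}$, $m(\epsilon)<\infty$ & $D_{\Omega(\log(1/\epsilon))}$\\
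Theorem~\ref{thm:dich}(ii) & not quasi-analytic & $d_y$ & $d_y$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item \textbf{The exact cost of a hypergradient.} Let $E_m$ be the error of the best degree-$m$ approximation of $1/t$ on the spectral interval of the Hessian. For fixed $\epsilon$ with $E_m^2<\epsilon<E_{m-1}^2$, a hypergradient costs $\Theta(D_m)$ bits. The lower bound holds for every interactive randomized protocol. Away from the thresholds, the bounds match up to powers of $\log(1/\epsilon)$ even when $\epsilon$ varies with the dimensions.
\item \textbf{A dichotomy for the whole problem.} Total communication sublinear in $d_y$ is possible at every fixed accuracy exactly when the smoothness class is quasi-analytic. The protocol never learns $y^*$ or $z^*$. To our knowledge, it is the first protocol for \eqref{eq:problem} whose total communication is $o(d_y)$ without structural assumptions such as sparsity or low rank.
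\item \textbf{The exponent for analytic losses.} For analytic losses with bounded lower-level solutions, the optimal exponent of $d_y$ is $1-\Theta(1/\log(1/\epsilon))$.
\end{itemize}

\section{Related Works}
\subsection{Decentralized Stochastic Bilevel Optimization}
The methods of \cite{dsbo,gossip,madsbo,source,sparkle} maintain an approximation of $y^*$ on every worker. So do the compressed methods of \cite{he,wen}, which shorten individual messages. All of them are therefore subject to the $\Omega(d_y)$ bound of Tsitsiklis and Luo \cite{tl}. Chebyshev approximation of the inverse Hessian is used on a single machine in \cite{cheb}. The lower bounds of \cite{cjz} count oracle calls on one machine. Those of \cite{as,tyurin} for interactive single-level optimization restrict the algorithms or the form of the messages. We know of no earlier lower bound on the number of bits that a hypergradient requires.

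\subsection{Communication Complexity}
The simplest nontrivial case of our hard hypergradient instance ($m=1$, $d_x=1$) is a gapped form of the vector-in-subspace problem. For that problem Raz \cite{raz} gave an $O(\sqrt n)$ protocol, Klartag and Regev \cite{kr} proved an $\Omega(n^{1/3})$ bound, and Wang \cite{wang} recently proved the tight bound $\Omega(\sqrt n)$. Traces of products of four unitary matrices are treated in \cite{agl}. The exponents $1-1/k$ are known in query complexity \cite{bs,bggs}. We need products of every length, vector-valued answers and constants that are uniform in the length, so we prove the required bound directly.

Three ideas in that lower bound are borrowed. Passing from a dual polynomial to a tridiagonal matrix, and inserting orthogonal matrices in its entries, follows Montanaro and Shao \cite{ms}, who use it for query complexity. Splitting a tridiagonal matrix between two parties follows \cite{as}. Adding messages to a protocol so that conditional covariances stay small is due to Girish, Sinha, Tal and Wu \cite{gstw}. Lemma~\ref{lem:corr} is a version of their argument for all orders and without logarithmic losses.

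\section{Preliminaries}
\textbf{Protocols.} There are $K\ge2$ workers on a connected graph. They share public randomness and send finite bit strings along the edges. Timing carries no information, local computation is free, and one designated worker announces the answer. The \emph{cost} of a protocol is the worst-case total number of bits. If the workers are split into two groups, a protocol of cost $c\ge1$ yields a two-party protocol with $O(c)$ bits, where the constant depends on $K$. Our lower bounds hold even if each worker knows its own functions exactly.

Throughout, $1\le d_x\le d_y$, $\kappa>1$, and $M\ge M_0\kappa$ for a sufficiently large absolute constant $M_0$. Norms of linear and multilinear maps are operator norms. We write $\Proj_R$ for the projection onto the centered ball of radius $R$.

\begin{assumption}\label{as:global}
The averaged functions satisfy $I\preceq\nabla^2_{22}g\preceq\kappa I$, $\|\nabla^2_{12}g\|\le1$ and $\|\nabla_2f\|\le1$.
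\end{assumption}
\begin{assumption}\label{as:local}
For every $k$ and almost every sample, $I\preceq\nabla^2_{22}g^{(k)}\preceq MI$, $\|\nabla^2_{12}g^{(k)}\|\le M$ and $\|\nabla_2f^{(k)}\|\le M$, and the maps $\nabla f^{(k)}$, $\nabla^2_{12}g^{(k)}$, $\nabla^2_{22}g^{(k)}$ are $M$-Lipschitz. Sample derivatives are unbiased, and $\nabla_1f^{(k)}(x,y;\xi)$ has variance at most $M^2$.
\end{assumption}
\begin{assumption}\label{as:init}
$F(0)-\inf F\le M$. For every $k$ and almost every sample, $\|\nabla_1f^{(k)}(0,0)\|\le M$ and $\|\nabla_2g^{(k)}(0,0)\|\le M$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{source}, together with bounds at the initial point, which are needed because messages are finite. We separate the bounds on the averages, which determine the thresholds below, from the looser bounds on single workers. The strong convexity constant $\mu$ and the bounds $c_{g_{xy}}$, $c_{f_y}$ have been scaled to $1$. To undo the scaling, multiply $E_m$ below by $c_{f_y}c_{g_{xy}}/\mu$.
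\end{remark}

A \emph{weight} is a positive sequence $\nu$ with $\nu_0=\nu_1=1$ and $\nu_j^2\le\nu_{j-1}\nu_{j+1}$. Such a sequence is nondecreasing. It is \emph{quasi-analytic} if
\begin{equation}\label{eq:qa}
\sum_{j\ge1}\frac{\nu_{j-1}}{j\,\nu_j}=\infty .
\end{equation}

\begin{assumption}[class $\nu$]\label{as:nu}
For every $k$ and $j\ge1$, the $j$-th derivatives with respect to $y$ of $\nabla f^{(k)}$, $\nabla^2_{12}g^{(k)}$ and $\nabla^2_{22}g^{(k)}$ have norm at most $M^jj!\,\nu_j$.
\end{assumption}

\begin{remark}
The weight $\nu\equiv1$ describes analytic losses. An example, after scaling, is the softmax reweighting of data sources in $\ell_2$-regularized logistic regression with bounded features. The weight $\nu_j=\prod_{i=1}^j\log^\alpha(e-1+i)$, $\alpha>0$, is quasi-analytic exactly when $\alpha\le1$. The Gevrey weights $\nu_j=(j!)^\alpha$, $\alpha>0$, are not quasi-analytic.
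\end{remark}

We call a problem \emph{linear-quadratic} if the three maps in Assumption~\ref{as:nu} do not depend on $y$. Such a problem lies in every class $\nu$, and $F$ may still be nonconvex.

\section{Decentralized Bilevel Gradient Descent with Sublinear Communication}
\subsection{Estimation of the Hypergradient}\label{sec:est}
\textbf{Two ways to average.} Suppose that worker $k$ holds $v_k\in\R^d$ and that all workers know a number $R\ge\max_k\|v_k\|$. Both procedures below add integers along a spanning tree and broadcast the sum, so every worker obtains the same output.
\begin{itemize}
\item $\Round_\eta(v_k)$, for $0<\eta\le\frac12$, rounds every coordinate toward zero to a multiple of $\eta R/\sqrt d$ and returns the average.
\item $\Sketch_s(v_k)$ draws public vectors $\gamma_1,\dots,\gamma_s\sim N(0,I_{d+1})$. With $\tilde v_k=(v_k,\sqrt{R^2-\|v_k\|^2})$, it computes $\sigma_i=\frac1K\sum_k\operatorname{sign}\langle\gamma_i,\tilde v_k\rangle$. It returns the first $d$ coordinates of $\sqrt{\pi/2}\,\frac Rs\sum_i\sigma_i\gamma_i$. This is the usual one-bit Gaussian sketch, as in \cite{qjl}.
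\end{itemize}

\textbf{Option I: the lower-level point is given.} Let all workers know $(x,y)$, and write $H=\nabla^2_{22}g$, $J=\nabla^2_{12}g$ and $v=\nabla_2f$ at that point. The \emph{hypergradient task} is to output $\hat h$ with
\[
\E\|\hat h-h\|^2\le\epsilon,\qquad h=JH^{-1}v .
\]
The remaining term $\nabla_1f$ is a plain average in $\R^{d_x}$. Let $P_m(t)=\sum_{j\le m}a_jt^j$ be the best uniform approximation of $1/t$ on $[1,\kappa]$. By a classical result of Chebyshev \cite{ach}, its error is
\begin{equation}\label{eq:Em}
E_m=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m\quad(m\ge0),\qquad\text{and we set }E_{-1}=1 .
\end{equation}
Worker $k$ draws one minibatch of size $B$, which gives local estimates $H_k,J_k,v_k$. Starting from $z_{-1}=0$, the workers run Horner's rule:
\begin{equation}\label{eq:horner}
z_i=\Sketch_s\big(H_kz_{i-1}+a_{m-i}v_k\big)\quad(0\le i\le m),\qquad \hat h=\Round_\eta\big(\Proj_{2M}(J_kz_m)\big).
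\end{equation}
The $i$-th sketch uses the bound $R_i=M(\|z_{i-1}\|+|a_{m-i}|)$.

\textbf{Option II: the lower-level solution is unknown.} Fix $x$ and write $w=(y,z)\in\R^{2d_y}$. Define
\begin{align*}
\Phi^{(k)}(w)&=\Big(y-\tfrac1\kappa\nabla_2g^{(k)}(x,y),\ \ z-\tfrac1\kappa\big(\nabla^2_{22}g^{(k)}(x,y)z-\nabla_2f^{(k)}(x,y)\big)\Big),\\
\G^{(k)}(w)&=\nabla_1f^{(k)}(x,y)-\nabla^2_{12}g^{(k)}(x,y)z,
\end{align*}
and let $\Phi,\G$ be their averages. The map $\Phi$ is the noiseless simultaneous update of $(y,z)$ that underlies \cite{source}. Instead of iterating it, we consider the path
\begin{equation}\label{eq:path}
w(\tau)=\tau\,\Phi(w(\tau)),\qquad\phi(\tau)=\G(w(\tau)),\qquad0\le\tau\le1 .
\end{equation}
It starts at $w(0)=0$, and $\phi(1)=\nabla F(x)$. Let $w_n=w^{(n)}(0)/n!$. For a smooth map $\Psi$ put $\Psi_{[0]}=\Psi(0)$ and
\begin{equation}\label{eq:faa}
\Psi_{[n]}=\sum_{j=1}^n\ \sum_{\substack{n_1+\dots+n_j=n\\ n_1,\dots,n_j\ge1}}\frac1{j!}D^j\Psi(0)[w_{n_1},\dots,w_{n_j}] .
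\end{equation}
By the chain rule, $w_{n+1}=\Phi_{[n]}$ and $\phi^{(n)}(0)/n!=\G_{[n]}$.

We now define a procedure $\Coef(n)$ by recursion. Let $\widehat\Psi_{[n]}$ be \eqref{eq:faa} with every occurrence of a vector $w_i$ replaced by the output of a fresh, independent run of $\Coef(i)$. All workers use the same runs, and $\widehat\Psi_{[0]}=\Psi(0)$. Then
\begin{equation}\label{eq:coef}
\Coef(n+1)=\Sketch_s\big(\widehat\Phi^{(k)}_{[n]}\big),\qquad
u=\Round_\eta\Big(\Proj_R\Big(\G^{(k)}(0)+\sum_{n=1}^{m+1}\theta_n\widehat\G^{(k)}_{[n]}\Big)\Big).
\end{equation}
The extrapolation weights $\theta_n$ come from Lemma~\ref{lem:extra} and do not depend on the instance. The norm bounds are specified in Appendix~\ref{app:dich}. In this option, each worker evaluates derivatives of its own functions exactly.

\subsection{Sketched Bilevel Gradient Descent Algorithm}
Under Assumptions~\ref{as:global} and~\ref{as:local}, $\nabla F$ is $L_F$-Lipschitz, with $L_F$ depending only on $M$ \cite{gw}. Algorithm~\ref{alg} runs gradient descent with either estimator.

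\begin{algorithm}[h]
\caption{Sketched bilevel gradient descent}\label{alg}
\begin{algorithmic}[1]
\STATE $x_0=0$
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Option I} (linear-quadratic problems): $u_t=\Round_\eta\big(\text{minibatch mean of }\nabla_1f^{(k)}(x_t,0;\xi)\big)-\hat h$, with $\hat h$ from \eqref{eq:horner} at $(x_t,0)$
\STATE \textbf{Option II} (quasi-analytic problems): $u_t=u$ from \eqref{eq:coef} at $x_t$
\STATE $x_{t+1}=x_t-\Proj_{\rho_t}(u_t)/L_F$, where $\rho_t=\sqrt{2L_FM}+L_F\|x_t\|$
\ENDFOR
\STATE Output $\hat x$, chosen uniformly from $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

\textbf{Key Features.} When $s\ll d_y$, the noise in a sketch is far larger than the vector being sketched. Hence no worker ever holds an approximation of $y^*$ or $z^*$. The algorithm works because this noise has mean zero and is spread over all $d_y$ directions, of which the hypergradient sees only $d_x$.

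\section{Convergence Analysis}
A proof sketch is in Appendix~\ref{app:sketch}. Complete proofs are in Appendices~\ref{app:hg} and~\ref{app:dich}.

\subsection{Communication Complexity}
\begin{theorem}\label{thm:hg}
Consider the problems satisfying Assumptions~\ref{as:global}--\ref{as:init}. Let $m\ge0$ and $0<\delta<1$.
\begin{itemize}
\item[(i)] If $\epsilon\ge(1+\delta)E_m^2$, the hypergradient task can be solved at cost $O((m+1)^2D_m)$, with a number of samples that does not depend on $d_x$ or $d_y$.
\item[(ii)] If $\epsilon\le(1-\delta)E_{m-1}^2$, every protocol for the hypergradient task has cost $\Omega(D_m/(m+1)^2)$, even when $y=y^*(x)$. The same bound holds for every protocol that achieves $\E\|\nabla F(\hat x)\|^2\le\epsilon$ on all linear-quadratic problems.
\end{itemize}
The constants depend only on $\kappa,M,K,\delta$.
\end{theorem}

In the remaining statements, the constants in front of $D_m$ and $d_y$ may also depend on $\epsilon$ and $\nu$. They never depend on the dimensions.

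\begin{corollary}\label{cor:lq}
Fix $\epsilon$ with $E_m^2<\epsilon<E_{m-1}^2$. The optimal cost of the hypergradient task is $\Theta(D_m)$. So is the optimal cost of achieving $\E\|\nabla F(\hat x)\|^2\le\epsilon$ on linear-quadratic problems.
\end{corollary}

\begin{remark}
Take $\kappa=2$ and $d_x=1$. Root-mean-square errors $0.3$, $0.1$, $0.01$ and $0.002$ then cost $\Theta(1)$, $\Theta(d_y^{1/2})$, $\Theta(d_y^{2/3})$ and $\Theta(d_y^{3/4})$ bits, respectively. At the other extreme, $D_m\ge d_y/2$ once $m\ge\log_2(d_y/d_x)$. At such accuracies, messages of total length about $d_y$, as used in \cite{source}, are necessary up to logarithmic factors.
\end{remark}

\begin{remark}
The dependence on $d_y$ in Theorem~\ref{thm:hg} is caused by the heterogeneity of the Hessians. If all workers know $H$, they can sketch $H^{-1}v_k$ once. By Lemma~\ref{lem:avg}, the cost is then $O(d_x/\epsilon)$, however much the $J_k$ and $v_k$ differ.
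\end{remark}

\begin{theorem}\label{thm:dich}
Let $\mathrm C_\nu(\epsilon)$ be the optimal cost of achieving $\E\|\nabla F(\hat x)\|^2\le\epsilon$ on all problems satisfying Assumptions~\ref{as:global}--\ref{as:nu}.
\begin{itemize}
\item[(i)] If $\nu$ is quasi-analytic, then for every $\epsilon>0$ there is a finite $m$, independent of the dimensions, such that $\mathrm C_\nu(\epsilon)=O(D_m)$.
\item[(ii)] If $\nu$ is not quasi-analytic, there is $\epsilon_0>0$ such that $\mathrm C_\nu(\epsilon)=\Theta(d_y)$ for every $\epsilon\le\epsilon_0$, even when $d_x=1$.
\item[(iii)] Let $\nu\equiv1$, and restrict to problems with $\|\nabla_2g^{(k)}(x,0)\|\le M$ for all $x$ and $k$. Then the optimal cost is $\Omega(D_{m_1})$ and $O(D_{m_2})$, where $m_1$ and $m_2$ are both $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $d_y\to\infty$ with $d_x=o(d_y)$. Then $\mathrm C_\nu(\epsilon)=o(d_y)$ for every fixed $\epsilon>0$ if and only if \eqref{eq:qa} holds.
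\end{corollary}

\begin{remark}
Theorem~\ref{thm:dich} concerns the dependence on the dimensions. Its constants grow very quickly as $\epsilon\to0$, so we do not propose Option II as a practical replacement for existing methods.
\end{remark}

\subsection{Key Challenges and Novelties}
\textbf{A very noisy vector cannot be passed through a nonlinear map.} The error of a sketch is about $\sqrt{d_y/s}$ times longer than its input, so evaluating $\Phi$ at a sketch tells us nothing. A multilinear map evaluated at independent sketches behaves differently. It is unbiased, and its error stays spread over all directions. The hypergradient must therefore be written through finitely many multilinear maps, with bounds that do not involve the dimension. Taylor's series along the path \eqref{eq:path} does not achieve this, since it may diverge at $\tau=1$ even for analytic losses. What is needed is a linear rule that recovers $\phi(1)$ from finitely many derivatives at $0$, and quasi-analyticity provides one. Without quasi-analyticity the class contains bump functions, and these force $\Omega(d_y)$ bits.

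\textbf{The lower bound must be exact in the exponent and in the threshold.} Bounding each rectangle of a protocol separately loses a factor $\sqrt c$ in the advantage of a $c$-bit protocol, which gives the wrong exponent. The method of \cite{gstw} avoids this loss, but only for a single multilinear statistic. An exact threshold, on the other hand, requires a hard distribution with correlation close to $1$, whose likelihood ratio contains terms of every degree. We reconcile the two by reversing the planted sign in infinitesimal steps, in the spirit of the random-walk argument of Raz and Tal \cite{rt}. Each step is exactly orthogonal to the rest of the planted signal. That rest can then be revealed to both parties, and only one multilinear statistic remains.

\section{Future Work}
Three questions remain open. The first is the cost exactly at a threshold $\epsilon=E_m^2$. The second is the joint dependence on $\epsilon$, $\kappa$ and the dimensions for nonlinear problems. The third is whether Option II can be replaced by a method that uses only stochastic gradients and Hessian-vector products.

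\section{Conclusion}
The term $d_y$ in the communication complexity of decentralized bilevel optimization is not always necessary. For a hypergradient, the true cost is a weighted geometric mean of $d_x$ and $d_y$, with weights set by Chebyshev approximation. For the whole problem, a cost below order $d_y$ is possible at every fixed accuracy exactly in the quasi-analytic classes.

\appendix
\section{Useful Lemmas}

\begin{lemma}\label{lem:avg}
Let $\bar v=\frac1K\sum_kv_k$. The output of $\Sketch_s$ has mean $\bar v$ and covariance at most $(2R^2/s)I$, and it uses $O(s\log K)$ bits per tree edge. The output of $\Round_\eta$ is within $\eta R$ of $\bar v$, and it uses $O(d\log(K/\eta))$ bits per tree edge.
\end{lemma}
\begin{proof}
We may assume $R>0$. Since $\|\tilde v_k\|=R$, rotation invariance gives $\E[\gamma_i\operatorname{sign}\langle\gamma_i,\tilde v_k\rangle]=\sqrt{2/\pi}\,\tilde v_k/R$. This gives the mean. The $s$ terms are independent, and $\E\sigma_i^2\langle\gamma_i,e\rangle^2\le1$ for every unit vector $e$. This gives the covariance. All partial sums of signs are integers in $[-K,K]$.

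Rounding changes each coordinate by at most $\eta R/\sqrt d$. In units of the grid, all partial sums are integer vectors of $\ell_1$ norm at most $Kd/\eta$. There are at most $2^d\binom{d+\lceil Kd/\eta\rceil}{d}=2^{O(d\log(K/\eta))}$ such vectors.
\end{proof}

\begin{lemma}\label{lem:descent}
In Algorithm~\ref{alg}, $\|x_t\|\le2^t\sqrt{2M/L_F}$ always holds. If $\E\|u_t-\nabla F(x_t)\|^2\le\epsilon'$ for all $t$, then $\E\|\nabla F(\hat x)\|^2\le\epsilon'+2L_FM/T$.
\end{lemma}
\begin{proof}
The first claim follows from $\|x_{t+1}\|\le2\|x_t\|+\sqrt{2M/L_F}$. Smoothness gives $\|\nabla F(0)\|^2\le2L_FM$, so $\|\nabla F(x_t)\|\le\rho_t$. Hence the projection does not increase the error of $u_t$, and
\[
F(x_{t+1})\le F(x_t)-\frac1{2L_F}\|\nabla F(x_t)\|^2+\frac1{2L_F}\|u_t-\nabla F(x_t)\|^2 .
\]
Sum over $t$ and take expectations.
\end{proof}

Say that a random vector $X$ has \emph{order} $a$ if $\E X=0$ and $\|\langle X,e\rangle\|_{L^q}\le q^{a/2}\|e\|$ for all $e$ and all $q\ge2$. In this definition, matrices are regarded as vectors with the Frobenius inner product.

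\begin{lemma}\label{lem:order}
A standard Gaussian vector has order $1$. So does $\sqrt{n/3}\,O$, where $O$ is a Haar orthogonal $n\times n$ matrix. If $X,X'$ are independent and have orders $a,a'$, then $X\otimes X'$ has order $a+a'$.
\end{lemma}
\begin{proof}
The first claim is standard. For the second, write a standard Gaussian matrix in polar form $Z=OS$, where $O$ is Haar and independent of $S=(Z^TZ)^{1/2}$. Then $\E[Z\mid O]=\rho O$ with $\rho=\E\operatorname{tr}S/n$. We have $\E\operatorname{tr}S^2=n^2$ and $\E\operatorname{tr}S^4=n^2(2n+1)\le3n^3$. H\"older's inequality $\E\operatorname{tr}S^2\le(\E\operatorname{tr}S)^{2/3}(\E\operatorname{tr}S^4)^{1/3}$ gives $\rho\ge\sqrt{n/3}$. Now apply Jensen's inequality.

For the third claim, let $V$ have rows $V_i$. Conditioning on $X'$ and using Minkowski's inequality in $L^{q/2}$,
\[
\|X^TVX'\|_{L^q}^2\le q^a\big\|\,\|VX'\|^2\big\|_{L^{q/2}}\le q^a\sum_i\|\langle V_i,X'\rangle\|_{L^q}^2\le q^{a+a'}\|V\|_F^2 .\qedhere
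\]
\end{proof}

\begin{lemma}\label{lem:jacobi}
For every $m\ge0$ there is a symmetric tridiagonal matrix $S$, indexed by $0,\dots,m$, with spectrum in $[1,\kappa]$ and $(S^{-1})_{m0}=E_{m-1}$. Moreover, $S=I+S_{\rm even}+S_{\rm odd}$ with both summands positive semidefinite and tridiagonal. The entry $(j,j-1)$ of $S_{\rm even}$ vanishes for odd $j$, and that of $S_{\rm odd}$ vanishes for even $j$.
\end{lemma}
\begin{proof}
For $m=0$ take $S=1$. Let $m\ge1$. By Chebyshev's equioscillation theorem, there are points $t_0<\dots<t_m$ in $[1,\kappa]$ and alternating signs $Q_m(t_i)=\pm1$ with
\[
1/t_i-P_{m-1}(t_i)=E_{m-1}Q_m(t_i).
\]
Give $t_i$ probability proportional to $\prod_{j\ne i}|t_i-t_j|^{-1}$. The inner product of a function with $Q_m$ is then a multiple of its $m$-th divided difference. So $Q_m$ is a unit vector orthogonal to all polynomials of degree less than $m$. Together with the orthonormal polynomials $Q_0=1,Q_1,\dots,Q_{m-1}$ it forms an orthonormal basis. Let $S$ be the matrix of multiplication by $t$ in this basis. It is symmetric and tridiagonal, its eigenvalues are the $t_i$, and
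\[
(S^{-1})_{m0}=\langle Q_m,1/t\rangle=\langle Q_m,1/t-P_{m-1}\rangle=E_{m-1}.
\]
Finally, $S-I=LL^T$ with $L$ lower bidiagonal, by Cholesky factorization and a limit in the singular case. Column $j-1$ of $L$ is supported on $\{j-1,j\}$. Group the resulting rank-one terms by the parity of $j$.
\end{proof}

\section{Proof Sketch}\label{app:sketch}
\paragraph{Theorem~\ref{thm:hg}.} Each sketch multiplies the second moment of its input by at most $1+2d_y/s$, and only $d_x$ directions of the last error are read. The variance is therefore of order $(d_x/s)(d_y/s)^m$, which is small when $s$ is a large multiple of $D_m$. The lower bound has three steps. Step 1 bounds the correlation of a protocol with one multilinear statistic. Step 2 deduces that signs hidden behind $m$ orthogonal matrices are hard to estimate. Step 3 uses Lemma~\ref{lem:jacobi} to place these matrices in the local Hessians.

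\paragraph{Theorem~\ref{thm:dich}.} Step 1 shows that $\phi$ inherits the class $\nu$. Step 2 recovers $\phi(1)$ from finitely many Taylor coefficients at $0$. Step 3 estimates these coefficients from sketches. Step 4 treats the other classes by encoding the inner product function with bump functions.

\section{Proof of Theorem~\ref{thm:hg}}\label{app:hg}
In this section, $C$ denotes constants that depend only on $\kappa,M,K,\delta$.

\subsection{Upper Bound}
We have $|P_m|\le2$ on $[1,\kappa]$. Expanding $P_m$ in the Chebyshev polynomials of this interval gives $\sum_j|a_j|\le C^{m+1}$. Let $\hat H,\hat J,\hat v$ be the averages of $H_k,J_k,v_k$, and let $e_i$ be the error of the $i$-th sketch in \eqref{eq:horner}. Then
\[
z_m=P_m(\hat H)\hat v+\sum_{i=0}^m\hat H^{m-i}e_i .
\]
Given the minibatches, the $e_i$ are martingale differences with conditional covariance at most $(2R_i^2/s)I$. Put $\omega=1+2d_y/s$. Then $\E\|z_i\|^2\le\omega\E R_i^2$, and hence
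\[
\E R_i^2\le2M^2(\omega\E R_{i-1}^2+a_{m-i}^2),\qquad R_{-1}:=0 .
\]
It follows that $\E R_i^2\le C^{m+1}\omega^i$. Since $J_k\hat H^{m-i}$ has only $d_x$ rows, its squared Frobenius norm is at most $d_xM^{2(m+1)}$. Therefore
\begin{equation}\label{eq:sketcherr}
\E\big\|J_k\big(z_m-P_m(\hat H)\hat v\big)\big\|^2\le C^{m+1}d_x\omega^m/s .
\end{equation}

Let $z^\circ=P_m(H)v$, so that $\|z^\circ\|\le2$ and $\|Jz^\circ-h\|\le E_m$. In the identity
\[
\hat H^j\hat v-H^jv=\hat H^j(\hat v-v)+\sum_{i<j}\hat H^i(\hat H-H)H^{j-1-i}v,
\]
the matrix $\hat H-H$ acts on fixed vectors. It is an average of $KB$ independent, bounded, centered terms. Hence $\E\|P_m(\hat H)\hat v-z^\circ\|^2\le C^{m+1}/(KB)$, and likewise $\E\|(\hat J-J)z^\circ\|^2\le C/(KB)$. Since $\|J_kz^\circ\|\le2M$, the projection in \eqref{eq:horner} does not increase the distance to $J_kz^\circ$. Altogether,
\begin{equation}\label{eq:total}
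\big(\E\|\hat h-h\|^2\big)^{1/2}\le E_m+C^{m+1}\Big(\sqrt{d_x\omega^m/s}+(KB)^{-1/2}+\eta\Big).
\end{equation}

By \eqref{eq:Em} and the hypothesis, $\sqrt\epsilon-E_m\ge C^{-(m+1)}$. For a large constant $A$, take $s=\lceil AD_m\rceil$, $B=\lceil A^{m+1}\rceil$ and $\eta=A^{-(m+1)}$.

Suppose first that $AD_m\le d_y$. Then $\omega\le3d_y/(AD_m)$, and $D_m^{m+1}=d_xd_y^m$ gives $d_x\omega^m/s\le(3/A)^{m+1}$. So \eqref{eq:total} is at most $\sqrt\epsilon$ when $A$ is large. The cost is $O((m+1)(s+d_x))=O((m+1)D_m)$.

If $AD_m>d_y$, replace each sketch by $\Round_\eta$. Then $\|e_i\|\le\eta R_i$ and $R_i\le C^{m+1}$, so \eqref{eq:total} holds without its first square root. The cost is $O((m+1)^2d_y)=O((m+1)^2D_m)$. This proves (i).

\subsection{Lower Bound}
\paragraph{Step 1: Bounding the Correlation with a Multilinear Statistic.}
\begin{lemma}\label{lem:corr}
Let Alice and Bob have independent inputs. Let $X$ and $Y$ be functions of their respective inputs, with values in the same Euclidean space and of integer orders $a,b\ge1$. Put $r=a+b$. If $\Pi\in\{0,1\}$ is determined by the transcript of a deterministic protocol with at most $c$ bits, then
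\[
|\E[\Pi\langle X,Y\rangle]|\le\big(2^{22}(c+r)\big)^{(r-1)/2}.
\]
\end{lemma}
\begin{proof}
We insert extra messages into the protocol. After $t$ steps of the extended protocol, the inputs are independent given the transcript. Let $x_t,\Sigma_t$ be the conditional mean and covariance of $X$, and let $y_t,\Sigma'_t$ be those of $Y$. A message changes only the speaker's pair. After the protocol stops, all quantities stay constant.

\emph{The extended protocol.} Put $L=c+r$ and $\Lambda=4\cdot32^r$. Phase $j\ge0$ consists of $n_j=2^{j+1}L$ steps, so it ends at a time in $[n_j,2n_j]$. Its thresholds are $\lambda_j=\Lambda n_j^{a-1}$ and $\lambda_j'=\Lambda n_j^{b-1}$. A step in phase $j$ is as follows.
\begin{itemize}
\item If $\|\Sigma_t\|>\lambda_j$, Alice takes a top unit eigenvector $e$ of $\Sigma_t$. She sends the integer $Z$ nearest to $\langle X-x_t,e\rangle/\|\Sigma_t\|^{1/2}$.
\item Otherwise, if $\|\Sigma_t'\|>\lambda_j'$, Bob does the same with $Y$.
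\item Otherwise, the next bit of the original protocol is sent.
\end{itemize}
We stop when the original protocol ends. Initially both covariances are below their thresholds, and the thresholds never decrease. By induction, at most one covariance exceeds its threshold at any time. Thus the listener's covariance is always at most its threshold.

An extra message of Alice leaves at most a quarter of the variance in the direction $e$. So for such a step,
\begin{equation}\label{eq:gain}
\E_t\|x_{t+1}-x_t\|^2\ge\tfrac34\lambda_j,
\end{equation}
where $\E_t$ conditions on the transcript. Also $\E_tZ^2\le4$, so by Cauchy--Schwarz,
\[
\sum_{i\in\mathbb Z}{\Pr}_t(Z=i)^{1/2}\le\Big(5\sum_{i\in\mathbb Z}\frac1{1+i^2}\Big)^{1/2}<4 .
\]
The same bound holds for every other step. Hence the probability $\pi_t$ of the realized transcript satisfies $\E\pi_t^{-1/2}\le4^t$.

\emph{The conditional means are small.} H\"older's inequality with $q=8t$ gives $\|x_t\|^2\le(8t)^aU$, where $U=\pi_t^{-1/(4t)}$. Since $\E U^{2t}\le4^t$, we have $\E[U1_{U>4}]\le4\E(U/4)^{2t}\le4\cdot4^{-t}$. So every event $\mathcal E$ satisfies
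\begin{equation}\label{eq:mean}
\E[\|x_t\|^21_{\mathcal E}]\le4(8t)^a\big(\Pr(\mathcal E)+4^{-t}\big).
\end{equation}
Let $p_j$ be the probability that phase $j$ begins. Let $V_j$ be the sum of $\E\|x_{t+1}-x_t\|^2$ over phase $j$, and define $V_j'$ in the same way for $y_t$. The process $x_t$ is a martingale, so its increments are orthogonal. Applying \eqref{eq:mean} at the end of the phase, to the event that the phase begins, gives
\begin{equation}\label{eq:V}
V_j\le4(16n_j)^a(p_j+4^{-n_j}),\qquad V_j'\le4(16n_j)^b(p_j+4^{-n_j}).
\end{equation}

\emph{There are few phases.} If phase $j+1$ begins, then phase $j$ contained at least $n_j-c\ge n_j/2$ extra messages. By \eqref{eq:gain}, \eqref{eq:V} and $16^a+16^b\le16^r/8$,
\[
p_{j+1}\le\frac2{n_j}\cdot\frac43\Big(\frac{V_j}{\lambda_j}+\frac{V_j'}{\lambda_j'}\Big)\le\frac{2^{-r}}3\,(p_j+4^{-n_j}).
\]
Since $4^{-n_j}\le2^{-rj}$, induction gives $p_j\le2^{-rj}$. In particular, the extended protocol stops almost surely.

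\emph{A potential function.} Define
\[
\mathcal L_t=\langle x_t,y_t\rangle^2+y_t^T\Sigma_ty_t+x_t^T\Sigma'_tx_t,\qquad\mathcal L_0=0 .
\]
The first two terms add up to $\E_t\langle X,y_t\rangle^2$. When Alice speaks in phase $j$, this sum is unchanged in expectation. The third term increases in expectation by
\[
\E_t[(x_{t+1}-x_t)^T\Sigma'_t(x_{t+1}-x_t)]\le\lambda_j'\E_t\|x_{t+1}-x_t\|^2 .
\]
The symmetric statement holds when Bob speaks. Therefore, for all $t$,
\[
\E\mathcal L_t\le\sum_j(\lambda_j'V_j+\lambda_jV_j')\le\Lambda16^r\sum_jn_j^{r-1}2^{-rj}=8\cdot512^r(2L)^{r-1}\le(2^{22}L)^{r-1}.
\]
By Fatou's lemma, the same bound holds for $\E\langle x_\infty,y_\infty\rangle^2$. By conditional independence, $\E[\Pi\langle X,Y\rangle]=\E[\Pi\langle x_\infty,y_\infty\rangle]$. Cauchy--Schwarz completes the proof.
\end{proof}

\paragraph{Step 2: Hiding Signs behind Orthogonal Matrices.}
Let $n\ge4$, $1\le p\le n/4$ and $0<\tau\le1$. Draw the following independently:
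\begin{itemize}
\item Haar orthogonal $n\times n$ matrices $O_1,\dots,O_m$, with product $O=O_m\cdots O_1$;
\item a uniformly random orthonormal frame $W=[w_1,\dots,w_p]$ in $\R^n$, and uniform signs $\sigma\in\{\pm1\}^p$;
\item $\gamma\in\R^n$ and $\Gamma\in\R^{n\times p}$ with independent $N(0,1/n)$ entries.
\end{itemize}
Put
\begin{equation}\label{eq:chain}
u=W\mathbf 1/\sqrt p+\tau\gamma,\qquad V=OW\operatorname{diag}(\sigma)+\tau\Gamma .
\end{equation}
The $m+2$ objects $u,O_1,\dots,O_m,V$ are dealt alternately to Alice and Bob, starting with Alice.

\begin{lemma}\label{lem:chain}
If one party outputs $\hat\sigma\in\R^p$ after a randomized protocol with at most $c$ bits, then
\[
\frac1p\E\|\hat\sigma-\sigma\|^2\ge1-\beta,\qquad\beta=\frac1{\tau^2}\sqrt{\frac{(2^{26}(c+m+3))^{m+1}}{p\,n^m}} .
\]
\end{lemma}
\begin{proof}
We treat the first coordinate; the others are the same. Let TV be the total variation distance between the laws of $\hat\sigma_1$ given $\sigma_1=1$ and given $\sigma_1=-1$. Since $(z-1)^2+(z+1)^2\ge2$ for all real $z$, we have $\E(\hat\sigma_1-\sigma_1)^2\ge1-\mathrm{TV}$. The distance is attained by a Borel set. The party holding $\hat\sigma_1$ can send the indicator $\Pi$ of this set with one more bit. Fix the random coins and $\sigma_2,\dots,\sigma_p$. It suffices to show that changing $\sigma_1$ changes $\E\Pi$ by at most $\beta$.

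\emph{Interpolation.} Let $(w_+,w_-,w_2,\dots,w_p)$ be a uniform orthonormal frame. For $t\in[0,1]$, modify \eqref{eq:chain} by using $\sqrt t\,w_++\sqrt{1-t}\,w_-$ in place of $w_1$ in $u$, and $\sqrt t\,w_+-\sqrt{1-t}\,w_-$ in place of $\sigma_1w_1$ in $V$. Let $P(t)$ be the resulting value of $\E\Pi$. The endpoints $t=1$ and $t=0$ correspond to $\sigma_1=1$ and $\sigma_1=-1$.

To compare $t$ with $t+\Delta\le1$, extend the frame by one more uniform orthonormal vector $w$, and use
\[
\sqrt t\,w_++\sqrt{1-t-\Delta}\,w_-+\sqrt\Delta\,w\ \text{ in }u,\qquad
\sqrt t\,w_+-\sqrt{1-t-\Delta}\,w_-\pm\sqrt\Delta\,w\ \text{ in }V .
\]
With the sign $+$, merging $w$ into $w_+$ shows that the inputs have exactly the law at $t+\Delta$. With the sign $-$, merging $w$ into $w_-$ gives exactly the law at $t$.

\emph{Conditioning.} Let $L_0=\operatorname{span}(w_+,w_-,w_2,\dots,w_p)$ and $L_j=O_jL_{j-1}$. Condition on these $p+1$ vectors and on the restriction of each $O_j$ to $L_{j-1}$. Condition also on columns $2,\dots,p$ of $\Gamma$, on the component of $\gamma$ in $L_0$, and on the component of the first column of $\Gamma$ in $L_m$. This information has the same law under both signs. Use it to identify each $L_j^\perp$ with $\R^{n'}$, where $n'=n-p-1\ge n/2$.

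The restrictions $O_j':L_{j-1}^\perp\to L_j^\perp$ are then independent Haar matrices, with product $O'$. The vector $w$ is uniform on the unit sphere of $\R^{n'}$ and independent of them. After scaling by $\sqrt n/\tau$, the parts of $u$ and $V$ that are still random are
\[
\xi+\alpha w\quad\text{and}\quad\xi'\pm\alpha'O'w,\qquad\alpha=\frac{\sqrt{\Delta n/p}}\tau,\quad\alpha'=\frac{\sqrt{\Delta n}}\tau,
\]
where $\xi,\xi'$ are independent standard Gaussian vectors.

Let $\E_0$ refer to the law with $\alpha=\alpha'=0$, under which the parties' inputs are independent. Relative to this law, and using the symmetry $w\to-w$, the densities for the two signs differ by
\[
2e^{-(\alpha^2+\alpha'^2)/2}\,\E_w\big[\sinh(\alpha\langle w,\xi\rangle)\sinh(\alpha'\langle O'w,\xi'\rangle)\big]
=\frac{2\alpha\alpha'}{n'}\,\xi'^{\,T}O'\xi+O(\Delta^2).
\]
The remainder is bounded in $L^1$, with a constant that depends only on $n$ and $\tau$.

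\emph{The remaining statistic.} Let $X$ be the tensor product of Alice's objects among
\[
\xi,\quad\sqrt{n'/3}\,O_1',\quad\dots,\quad\sqrt{n'/3}\,O_m',\quad\xi',
\]
and let $Y$ be the tensor product of Bob's. Each of the $m+1$ summation indices in $\xi'^{\,T}O_m'\cdots O_1'\xi$ occurs once in Alice's objects and once in Bob's. After ordering the indices, $\xi'^{\,T}O'\xi=(3/n')^{m/2}\langle X,Y\rangle$. By Lemma~\ref{lem:order}, the orders of $X$ and $Y$ add up to $m+2$. Applying Lemma~\ref{lem:corr} to $\E_0[\Pi\langle X,Y\rangle]$ and averaging over the conditioning gives
\[
|P(t+\Delta)-P(t)|\le\frac{4\Delta}{\tau^2\sqrt p}\Big(\frac6n\Big)^{m/2}\big(2^{22}(c+m+3)\big)^{(m+1)/2}+O(\Delta^2)\le\beta\Delta+O(\Delta^2).
\]
Sum over a partition of $[0,1]$ and let $\Delta\to0$.
\end{proof}

\paragraph{Step 3: Constructing the Bilevel Problem.}
Let Alice simulate a group $\mathcal A$ of $\lceil K/2\rceil$ workers, and let Bob simulate the remaining group $\mathcal B$. We say that a term is \emph{given to} a group if each member holds that term multiplied by $K/|\text{group}|\le3$, and the other workers hold zero. The average over all workers is then the term itself.

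Let $n=\lfloor d_y/(m+1)\rfloor$, and suppose for now that $n\ge4$. Put $p=\min\{d_x,\lfloor n/4\rfloor\}$ and $\tau=\delta/32$. Split the first $(m+1)n$ coordinates of $y$ into blocks $0,\dots,m$. For a symmetric tridiagonal matrix $Q$, let $Q[O]$ be the symmetric block matrix with diagonal blocks $Q_{jj}I$ and subdiagonal blocks $Q_{j,j-1}O_j$. Then
\[
Q[O]=U(Q\otimes I)U^T,\qquad U=\operatorname{diag}(I,O_1,O_2O_1,\dots,O).
\]
Take $S$ from Lemma~\ref{lem:jacobi}. Start with $H_k=I$ for every worker, then give $S_{\rm even}[O]$ to $\mathcal A$ and $S_{\rm odd}[O]$ to $\mathcal B$. Each party can do this from its own input, and $I\preceq H_k\preceq3\kappa I$. The average $H$ equals $S[O]$ on the blocks and $I$ on any remaining coordinates. Its spectrum lies in $[1,\kappa]$, and the $(m,0)$ block of $H^{-1}$ is $E_{m-1}O$.

Let $\tilde u=u/\max(1,\|u\|)$ and $\tilde V=V/\max(1,\|V\|)$. Let $v$ equal $\tilde u$ on block $0$, and let $J$ equal $\tilde V^T$ on its first $p$ rows and block $m$. Both are zero elsewhere. Give each of them to the group of the party that knows it. This defines $v_k$ and $J_k$.

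Fix a smooth function $\psi$ with $\psi(t)=t$ on $[0,3]$, $0\le\psi'\le1$, and $\psi=4$ on $[5,\infty)$. The map $\varphi(x)=\psi(\|x\|)x/\|x\|$ is the identity on the ball of radius $3$. It satisfies $\|\varphi\|\le4$ and $\|D\varphi\|\le1$, and $D\varphi$ is Lipschitz with an absolute constant. Define
\begin{equation}\label{eq:hard}
f^{(k)}(x,y)=\tfrac12\|x\|^2+\langle v_k,y\rangle,\qquad g^{(k)}(x,y)=\tfrac12y^TH_ky+\varphi(x)^TJ_ky .
\end{equation}
Then $y^*(0)=0$ and $F(x)=\frac12\|x\|^2-\langle h,\varphi(x)\rangle$, where $h=JH^{-1}v$ has norm at most $1$. This problem is linear-quadratic and satisfies Assumptions~\ref{as:global}--\ref{as:nu}. It also has $\|\nabla_2g^{(k)}(x,0)\|\le12$ for all $x$.

The hypergradient task at $(0,0)$ asks for $h$. A stationary point yields an equally good estimate, because
\[
\|\Proj_1(\hat x)-h\|\le\|\nabla F(\hat x)\| .
\]
Indeed, if $\|\hat x\|\le3$ then $\nabla F(\hat x)=\hat x-h$, and otherwise $\|\nabla F(\hat x)\|\ge2$. So in both cases of (ii), a protocol of cost $c$ produces $\hat h$ with $\E\|\hat h-h\|^2\le(1-\delta)E_{m-1}^2$.

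First, $c\ge1$, whatever the value of $n$. To see this, use \eqref{eq:hard} with $H_k=I$, with $v=\pm e_1$ given to $\mathcal A$, and with $J=\pm e_1e_1^T$ given to $\mathcal B$, for independent uniform signs. Without communication, the mean squared error is at least $1>\epsilon$. If $n<4$, then $D_m\le d_y<4(m+1)$, and $c\ge1$ already proves (ii).

Now return to $n\ge4$. The first $p$ coordinates of $h$ are $E_{m-1}\tilde V^TO\tilde u$. The noiseless parts of $u$ and $V$ have norm $1$, and for them this product is $E_{m-1}\sigma/\sqrt p$. Normalization at most doubles the distance to the noiseless parts. Hence
\[
\|\tilde V^TO\tilde u-\sigma/\sqrt p\|\le2\tau(\|\gamma\|+\|\Gamma\|).
\]
The right side has $L^2$ norm at most $8\tau$, by the standard bounds $\E\|\Gamma\|\le1+\sqrt{p/n}$ and $\operatorname{Var}\|\Gamma\|\le1/n$. Let $\hat\sigma$ consist of the first $p$ coordinates of $\sqrt p\,\hat h/E_{m-1}$. Then
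\[
\big(\E\|\hat\sigma-\sigma\|^2/p\big)^{1/2}\le\sqrt{1-\delta}+8\tau\le1-\delta/4 .
\]
Lemma~\ref{lem:chain}, applied to the two-party simulation with $O(c)$ bits, forces $\beta\ge\delta/4$. Since $n\ge d_y/(2(m+1))$ and $p\ge d_x/(16(m+1))$, we get
\[
c+m+3=\Omega\big(p^{1/(m+1)}n^{m/(m+1)}\big)=\Omega\big(D_m/(m+1)\big).
\]
Finally, $c+m+3\le(m+4)c$. This proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:lq}}
Choose $\delta$ small enough that both parts of Theorem~\ref{thm:hg} apply. Only the upper bound for optimization remains. Pick $\epsilon'\in(E_m^2,\epsilon)$ and $T=\lceil2L_FM/(\epsilon-\epsilon')\rceil$. By Lemma~\ref{lem:descent}, the iterates stay in a ball whose radius does not depend on the dimensions. For a linear-quadratic problem, $\nabla F(x)=\nabla_1f(x,0)-h$, with $h$ evaluated at $(x,0)$. The samples of $\nabla_1f^{(k)}(x,0)$ have norm at most $M(1+\|x\|)$. So their average can be estimated to any fixed accuracy with $O(d_x)$ bits. Together with Theorem~\ref{thm:hg}(i), this gives $\E\|u_t-\nabla F(x_t)\|^2\le\epsilon'$ at cost $O(D_m)$ per iteration. Apply Lemma~\ref{lem:descent}. \qed

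\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}
Fix $x$, and let $G\ge\max_k\|\nabla_2g^{(k)}(x,0)\|$. One can always take $G=M(1+\|x\|)$. The maps $\Phi^{(k)}$ and $\G^{(k)}$ are affine in $z$. By the product rule and Assumptions~\ref{as:local} and~\ref{as:nu}, there is a constant $A$, depending only on $M$, such that
\begin{equation}\label{eq:derivs}
\|D^j\Phi^{(k)}(y,z)\|,\ \|D^j\G^{(k)}(y,z)\|\le A^jj!\,\nu_j\qquad(j\ge1,\ \|z\|\le1).
\end{equation}

\paragraph{Step 1: Bounding the Derivatives along the Path.}
The next lemma is a dimension-free instance of the implicit function theorem for Denjoy--Carleman classes \cite{komatsu}.

\begin{lemma}\label{lem:path}
Equation \eqref{eq:path} defines a unique smooth path, and $\phi(1)=\nabla F(x)$. There is a constant $A_1\ge1$, depending only on $\kappa,M,G$, such that $\|\phi^{(n)}(\tau)\|\le A_1^nn!\,\nu_n$ for all $n\ge1$ and $\tau\in[0,1]$.
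\end{lemma}
\begin{proof}
The first component of $\Phi$ is a $(1-1/\kappa)$-contraction in $y$. For fixed $y$, the second component is a $(1-1/\kappa)$-contraction in $z$. So $w(\tau)$ exists and is unique, with $\|y(\tau)\|\le G$, $\|z(\tau)\|\le1$ and $\|\Phi(w(\tau))\|\le G+1$. At $\tau=1$ it equals $(y^*(x),z^*(x))$. The matrix $D\Phi$ is block triangular. Its diagonal blocks have norm at most $1-1/\kappa$, and its remaining block has norm at most $A$. Hence $\|(I-\tau D\Phi)^{-1}\|\le Q:=\kappa+A\kappa^2$ along the path, and the path is smooth.

Fix $\tau$. In this proof only, let $w_n$ and the expressions \eqref{eq:faa} refer to expansions at $\tau$ and $w(\tau)$. Comparing Taylor coefficients in \eqref{eq:path} gives $w_n=\tau\Phi_{[n]}+\Phi_{[n-1]}$ for $n\ge1$. The term $j=1$ of $\Phi_{[n]}$ is $D\Phi\,w_n$, and we move it to the left side.

The sequence $i\mapsto\log\nu_{i+1}$ is convex and vanishes at $0$, so it is superadditive. Therefore
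\[
\nu_j\nu_{n_1}\cdots\nu_{n_j}\le\nu_n\qquad\text{whenever }n_1+\dots+n_j=n\text{ and all }n_i\ge1 .
\]
Put $b_n=\|w_n\|/\nu_n$, and let $b(\rho)=\sum_{n\ge1}b_n\rho^n$ as a formal series. Using \eqref{eq:derivs} and $\nu_{n-1}\le\nu_n$, we see that $b_n$ is at most the coefficient of $\rho^n$ in
\[
\mathcal F(\rho,b)=Q\left(\frac{(Ab)^2}{1-Ab}+\rho\Big(G+\frac1{1-Ab}\Big)\right).
\]
That coefficient is a polynomial in $b_1,\dots,b_{n-1}$ with nonnegative coefficients. By induction, $b$ is dominated coefficientwise by the solution $\bar b$ of $\bar b=\mathcal F(\rho,\bar b)$ with $\bar b(0)=0$. Since $\partial_b\mathcal F(0,0)=0$, this solution is analytic near $0$.

By the same inequalities, $\|\phi^{(n)}(\tau)\|/(n!\,\nu_n)=\|\G_{[n]}\|/\nu_n$ is at most the coefficient of $\rho^n$ in $A\bar b/(1-A\bar b)$. This function is analytic near $0$ and depends only on $A,Q,G$. So its $n$-th coefficient is at most $A_1^n$ for a suitable $A_1$.
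\end{proof}

\paragraph{Step 2: Extrapolating from the Origin.}
The fact that a quasi-analytic function can be recovered linearly from its Taylor coefficients goes back to Carleman \cite{carleman}. We prove the form we need. We use the Denjoy--Carleman theorem \cite[Theorem~1.3.8]{horm}: under \eqref{eq:qa}, a smooth function on an interval with $|\psi^{(n)}|\le A_1^{n+1}n!\,\nu_n$ for all $n$ is zero if it vanishes to infinite order at one point.

\begin{lemma}\label{lem:extra}
Let $\nu$ be quasi-analytic, $A_1\ge1$ and $0<\alpha<\frac12$. Let $\mathcal K$ be the set of $\psi\in C^\infty[0,1]$ with $\psi(0)=0$ and $|\psi^{(n)}|\le A_1^nn!\,\nu_n$ for all $n\ge1$. There are $N\ge1$ and real numbers $\theta_1,\dots,\theta_N$ such that
\[
\Big|\psi(1)-\sum_{n=1}^N\theta_n\frac{\psi^{(n)}(0)}{n!}\Big|\le\alpha\qquad\text{for all }\psi\in\mathcal K .
\]
If $\nu\equiv1$, one can take $N=O(\log(1/\alpha))$, with a constant depending only on $A_1$.
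\end{lemma}
\begin{proof}
The set $\mathcal K$ is convex and symmetric. It is compact in $C^\infty[0,1]$ by the Arzel\`a--Ascoli theorem. The closed sets
\[
\mathcal K_N=\{\psi\in\mathcal K:\psi'(0)=\dots=\psi^{(N)}(0)=0,\ \psi(1)\ge\alpha\}
\]
decrease with $N$. Their intersection is empty by the Denjoy--Carleman theorem, applied after extending $\psi$ by zero to the left. So some $\mathcal K_N$ is empty.

For this $N$, the point $(0,\dots,0,\alpha)$ lies outside the compact convex set
\[
\big\{\big(\psi'(0),\dots,\psi^{(N)}(0)/N!,\psi(1)\big):\psi\in\mathcal K\big\}.
\]
Strict separation gives numbers $c_0,\dots,c_N$ with $c_0\psi(1)-\sum_{n\ge1}c_n\psi^{(n)}(0)/n!<c_0\alpha$ on $\mathcal K$. Taking $\psi=0$ shows that $c_0>0$. Put $\theta_n=c_n/c_0$ and use the symmetry of $\mathcal K$.

Now let $\nu\equiv1$. Every $\psi\in\mathcal K$ extends holomorphically to the convex domain $\Omega$ of points within distance $1/(2A_1)$ of $[0,1]$, and $|\psi|\le A_1+1$ there. Let $\chi$ map $\Omega$ conformally onto the unit disk with $\chi(0)=0$. If the first $N$ derivatives of $\psi$ vanish at $0$, the Schwarz lemma gives $|\psi(1)|\le(A_1+1)|\chi(1)|^{N+1}$. So $\mathcal K_N$ is empty for some $N=O(\log(1/\alpha))$.
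\end{proof}

Apply the lemma to $\psi=\langle e,\phi-\phi(0)\rangle$ for every unit vector $e$, and put $m=N-1$. This gives
\begin{equation}\label{eq:bias}
\Big\|\nabla F(x)-\G(0)-\sum_{n=1}^{m+1}\theta_n\G_{[n]}\Big\|\le\alpha .
\end{equation}

\paragraph{Step 3: Estimating the Coefficients.}
In this step, $C$ may depend on $n$, $\nu$, $\alpha$, the problem constants and a bound on $\|x\|$. It does not depend on $d_x$, $d_y$ or $s$. The sketch in $\Coef(1)$ uses the bound $R_0=G+M$. For $n\ge1$, the sketch in $\Coef(n+1)$ uses
\[
R_n=\sum_j\ \sum_{n_1+\dots+n_j=n}A^j\nu_j\prod_{i=1}^j\|\hat w_{n_i}\|,
\]
where the $\hat w_{n_i}$ are the outputs of the corresponding runs. This bound is valid by \eqref{eq:derivs}, and every worker knows it.

\begin{lemma}\label{lem:coef}
Let $\omega=1+2d_y/s$ and $n\ge1$. Then $\Coef(n)$ costs at most $Cs$ bits. Its output $\hat w_n$ has mean $w_n$ and covariance at most $(C\omega^{n-1}/s)I$. For $\Psi\in\{\Phi,\G^{(k)}\}$, the vector $\widehat\Psi_{[n]}$ has mean $\Psi_{[n]}$ and covariance at most $(C\omega^{n-1}/s)I$.
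\end{lemma}
\begin{proof}
The number of sketches in $\Coef(n)$ depends only on $n$, which gives the cost. The claim about $\hat w_1$ is Lemma~\ref{lem:avg}. Suppose that it holds for $\hat w_1,\dots,\hat w_n$. Since $\|w_i\|\le C$, taking traces gives $\E\|\hat w_i\|^2\le C\omega^i$ for $i\le n$.

Consider one term $\mathcal T[\hat w_{n_1},\dots,\hat w_{n_j}]$ of $\widehat\Psi_{[n]}$, where $\|\mathcal T\|\le C$. Its arguments are independent, so its mean is $\mathcal T[w_{n_1},\dots,w_{n_j}]$. Fix a unit vector $e$. Given all arguments but the $i$-th, $\langle e,\mathcal T[\cdots]\rangle$ is a linear function of $\hat w_{n_i}$ of norm at most $C\prod_{l\ne i}\|\hat w_{n_l}\|$. The Efron--Stein inequality bounds the variance by the sum of the expected conditional variances, so
\[
\operatorname{Var}\langle e,\mathcal T[\hat w_{n_1},\dots,\hat w_{n_j}]\rangle\le C\sum_{i=1}^j\frac{\omega^{n_i-1}}s\prod_{l\ne i}\omega^{n_l}\le\frac{C\omega^{n-1}}s .
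\]
Summing over the terms proves the claim about $\widehat\Psi_{[n]}$.

Independence also gives $\E R_n^2\le C\omega^n$. Given the earlier runs, $\hat w_{n+1}$ has mean $\widehat\Phi_{[n]}$ and covariance at most $(2R_n^2/s)I$. So its mean is $\Phi_{[n]}=w_{n+1}$, and its covariance is at most $(C\omega^n/s)I$.
\end{proof}

Let $u^{(k)}\in\R^{d_x}$ be the vector inside the projection in \eqref{eq:coef}. By Lemma~\ref{lem:coef},
\[
\E\|u^{(k)}-\E u^{(k)}\|^2\le Cd_x\omega^m/s .
\]
Also $\|\E u^{(k)}\|\le C$, and we take this constant as the radius $R$ in \eqref{eq:coef}. The projection then does not increase the distance to $\E u^{(k)}$. With \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:err2}
\big(\E\|u-\nabla F(x)\|^2\big)^{1/2}\le\alpha+C\sqrt{d_x\omega^m/s}+C\eta .
\end{equation}
Take $s=\lceil A_2D_m\rceil$ with $A_2\ge1$. Then $\omega\le3d_y/D_m$, so $d_x\omega^m/s\le3^m/A_2$. For a large constant $A_2$ and a small constant $\eta$, the right side of \eqref{eq:err2} is at most $2\alpha$. The cost is $O(s+d_x)=O(D_m)$.

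\emph{Proof of (i).} We may assume $\epsilon\le1$. First choose $T=\lceil4L_FM/\epsilon\rceil$ and $\alpha=\sqrt{\epsilon/8}$. Lemma~\ref{lem:descent} bounds all $\|x_t\|$ in terms of $T$. This fixes $G$, then $A_1$, and then $m$ and the weights $\theta_n$. None of them depends on the dimensions. Each iteration has mean squared error at most $\epsilon/2$ and costs $O(D_m)$. Lemma~\ref{lem:descent} gives (i).

\emph{Proof of (iii).} Here we may take $G=M$, so $A_1$ does not depend on $\epsilon$. Lemma~\ref{lem:extra} then gives $m_2=O(\log(1/\epsilon))$. The instances \eqref{eq:hard} belong to the restricted class. So Theorem~\ref{thm:hg}(ii) applies with the largest $m_1$ for which $\epsilon\le E_{m_1-1}^2/2$. By \eqref{eq:Em}, $m_1=\Theta(\log(1/\epsilon))$.

\paragraph{Step 4: Classes That Are Not Quasi-Analytic.}
For the upper bound in (ii), iterate $w\leftarrow\Round_\eta(\Phi^{(k)}(w))$ from $w=0$, and return $u=\Round_\eta(\G^{(k)}(w))$. Apart from rounding errors, one step satisfies
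\[
\|y^+-y^*\|\le(1-\tfrac1\kappa)\|y-y^*\|,\qquad\|z^+-z^*\|\le(1-\tfrac1\kappa)\|z-z^*\|+2M\|y-y^*\| .
\]
So any fixed accuracy is reached with a number of steps and a precision $\eta$ that do not depend on the dimensions. Lemmas~\ref{lem:avg} and~\ref{lem:descent} give a total cost of $O(d_y)$.

For the lower bound we need a bump function. By \cite[Theorem~1.3.5]{horm}, for every positive, nonincreasing, summable sequence $a_0,a_1,\dots$ there is a smooth nonnegative function of integral $1$, supported in $[0,\sum_ia_i]$, whose $j$-th derivative is bounded by $2^j/(a_0\cdots a_j)$.

Put $l_1=1$ and $l_j=\nu_{j-2}/(j\nu_{j-1})$ for $j\ge2$. This sequence is decreasing, and it is summable because \eqref{eq:qa} fails. Moreover, $l_1\cdots l_j=1/(j!\,\nu_{j-1})$. Take $a_j=\min\{a_0,2l_j\}$, with $a_0$ so small that $\sum_ja_j\le1/20$. Then $a_j=2l_j$ for all but finitely many $j$. After a translation and a normalization, we obtain a function $\chi$ supported in $[-\frac1{20},\frac1{20}]$ with
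\[
\chi(0)=1,\qquad0\le\chi\le1,\qquad|\chi^{(j)}|\le C_\nu\,j!\,\nu_{j-1}\quad(j\ge1).
\]
The function $b(y)=\chi(\|y\|^2)$ is supported in $\{\|y\|<\frac14\}$. On this set, the first two Taylor coefficients of $\|y\|^2$ have norms at most $\frac12$ and $1$, and the others vanish. The chain rule gives
\[
\|D^nb\|\le C_\nu\,n!\,\nu_{n-1}\sum_{j=1}^n(3/2)^j .
\]
Hence $\|D^jb\|$ and $\|D^{j+1}b\|$ are at most $C_\nu'3^jj!\,\nu_j$ for all $j\ge0$, in every dimension.

By a volume argument, the unit ball of $\R^{d_y}$ contains points $y_q$, indexed by $q\in\{0,1\}^{d_y}$, at pairwise distances at least $\frac12$. Let Alice hold $q_A$ and Bob hold $q_B$, both in $\{0,1\}^{d_y}$. Start with $f^{(k)}=\frac12\|x\|^2$ and $g^{(k)}=\frac12\|y\|^2$ for every worker. In the sense of Appendix~\ref{app:hg}, give the lower-level term $-\langle y_{q_A},y\rangle$ to $\mathcal A$, and give the upper-level term
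\[
\beta\sin(x_1)\sum_q(-1)^{\langle q,q_B\rangle}\,b(y-y_q)
\]
to $\mathcal B$. Here $x_1$ is the first coordinate of $x$. The bumps have disjoint supports. So for a small constant $\beta\in(0,1]$, depending only on $\nu$, Assumptions~\ref{as:global}--\ref{as:nu} hold in every dimension.

We have $y^*(x)=y_{q_A}$, and therefore
\[
F(x)=\tfrac12\|x\|^2+\beta\sigma\sin x_1,\qquad\sigma=(-1)^{\langle q_A,q_B\rangle}.
\]
If $\sigma x_1\ge0$, then $\sigma\,\partial F/\partial x_1=|x_1|+\beta\cos x_1\ge\beta$. Put $\epsilon_0=\beta^2/4$. If $\E\|\nabla F(\hat x)\|^2\le\epsilon_0$, Markov's inequality gives $\operatorname{sign}\hat x_1=-\sigma$ with probability at least $\frac34$. Thus the protocol computes the inner product modulo $2$ of two $d_y$-bit strings with error at most $\frac14$. This requires $\Omega(d_y)$ bits, even with public randomness \cite{cg}. This proves (ii) and completes the proof of Theorem~\ref{thm:dich}. \qed

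\end{document}
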